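# The Spectrum of a Continuous Confounder: Latent Treatment Effects without Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral proxy methods identify heterogeneous treatment effects when the hidden confounder has no more classes than the proxies have features. We determine what the same spectra measure when the confounder is an arbitrary real random variable. Let two proxies have $d$ ordered levels and unknown totally nonnegative error kernels, and let $\sigma$ be the invertibility margin of their observed tables. We prove that the confounder splits into $d$ ordered strata common to both treatment arms. If the mean potential outcomes increase with the confounder, differences of sorted eigenvalues recover the effects in these strata with average error $O(\log(1/\sigma)/d)$. This order is optimal. For outcome regressions of bounded variation, a trace formula attains its square root. Neither result assumes completeness, a bridge function, smoothness, overlap or an eigengap. Since $\sigma$ is estimable, the bounds yield finite-sample confidence bands. The main tool is a new inequality: the numerical rank of a totally nonnegative kernel is additive across any cut, up to a logarithm.

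## 1 Introduction

*An old remedy.* Comparing death rates among smokers, Cochran (1968) asked how much bias remains when a continuous confounder such as age is replaced by a few classes. He found that five classes remove about ninety percent of it. His argument does not suppose that age is discrete. It works because the classes are ordered intervals, across most of which a regular outcome changes little. The remedy weakens when people are assigned to the wrong class, since misclassification leaves a bias that finer classes do not remove (Greenland, 1980).

Proximal causal inference corrects misclassification by using two proxies (Kuroki and Pearl, 2014; Miao et al., 2018). Mazaheri et al. (2025) showed that two proxies also identify the mixture of treatment effects across latent classes. Virk et al. (2026) expressed these effects as the eigenvalues of $Q_1-Q_0$, where $Q_t$ is a quotient of two observable matrices in arm $t$. They list the extension beyond finitely many classes as open.

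These results give up Cochran's guarantee, because the classes must be real. If the confounder is continuous and the proxies have $d$ levels, the observed tables are typically invertible and the algorithm still returns $d$ numbers. But the rank assumption is false, and so is completeness, its usual continuous substitute.

We show that order restores the guarantee. Let $\lambda_{t,1}\le\dots\le\lambda_{t,d}$ be the eigenvalues of $Q_t$, and let $\tau(u)$ be the effect at latent value $u$. For ordered proxies and monotone outcomes, the latent space splits into intervals $\Omega_1<\dots<\Omega_d$ such that

$$
\frac1d\sum_{j=1}^d\ \sup_{u\in\Omega_j}\big|\tau(u)-(\lambda_{1,j}-\lambda_{0,j})\big|\ \le\ \frac{4\log_2(d^3/\sigma)+4}{d}.
$$

The right side is observable. Up to the logarithm, it is the error of stratifying on the confounder itself.

**Contributions.** **First**, we prove that numerical rank is almost additive for totally nonnegative kernels. An invertible table then certifies approximate forms of latent overlap and completeness.

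**Second**, we prove that the nonsymmetric operators $Q_t$ have real spectra that enclose the latent outcome means. A trace formula covers outcomes that are not monotone.

**Third**, we bound the bias of the proximal average effect and of the higher synthetic moments, and we show that the order $\log(1/\sigma)/d$ cannot be improved.

**Lastly**, we give confidence bands that require no prior lower bound on proxy strength.

## 2 Related Work

**Proxy Identification.** Finite-class methods require the proxies to span all latent classes (Mazaheri et al., 2025; Saha et al., 2026; Virk et al., 2026). For continuous confounders, Hu and Schennach (2008) and Deaner (2023) assume completeness, which a finite-valued proxy cannot satisfy. Guo et al. (2026) compare these assumptions with bridge equations. Ghassami et al. (2023) bound average effects without completeness but assume that a bridge exists. To our knowledge, no earlier result bounds the error in latent effects by a vanishing function of the observed table without one of these assumptions.

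**Testability and Shape Restrictions.** Completeness is untestable in general (Canay et al., 2013). With an observed regressor, Freyberger (2017) tests a restricted version, and Chetverikov and Wilhelm (2017) use monotonicity to reduce ill-posedness. Ogburn and VanderWeele (2013) give order conditions under which adjusting for one proxy attenuates bias. We quantify the error left by two proxies.

**Discretizing Heterogeneity.** Latent classes can represent a continuous trait in the Rasch model (Lindsay et al., 1991). Bonhomme et al. (2022) discretize heterogeneity using many measurements per unit. Here the kernels are unknown and there are only two measurements.

**Total Positivity.** We use the classical theory in Karlin (1968) and Pinkus (2010). The closest precedents for our rank inequality are the structure theory of de Boor et al. (1982) and the logarithmic rank bounds of Beckermann and Townsend (2017). The latter require displacement structure, which our kernels need not have. Our column selection is the maximal-volume method of Goreinov and Tyrtyshnikov (2001).

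## 3 Preliminaries

We observe a treatment $T\in\{0,1\}$, an outcome $Y\in[0,1]$, a target proxy $X$ and a reference proxy $Z$. Both proxies take values in $[d]=\{1,\dots,d\}$, with $d\ge2$, and both arms have positive probability. The confounder $U$ has an arbitrary law $P$ on a Borel set $\mathcal U\subset\mathbb R$. Its law given $T=t$ is $P_t$.

### 3.1 Structural Assumptions

**Assumption 1 (Proxy Structure).** As in Virk et al. (2026), $Y=Y^{(T)}$ and

$$Z\perp (X,Y)\mid (T,U),\qquad X\perp(Y,T)\mid U,\qquad Y^{(t)}\perp T\mid U.$$

Fix versions on $\mathcal U$ of $\mu_t(u)=\mathbb E[Y^{(t)}\mid U=u]\in[0,1]$ and of the probability vectors

$$b(u)_x=\Pr(X=x\mid U=u),\qquad a_t(u)_z=\Pr(Z=z\mid U=u,T=t).$$

Put $\tau=\mu_1-\mu_0$. A matrix is *totally nonnegative* (TN) if all its minors are nonnegative.

**Assumption 2 (Ordered Proxies).** For all $u_1<\dots<u_n$, the matrices $[b(u_i)_x]$, $[a_0(u_i)_z]$ and $[a_1(u_i)_z]$ are TN.

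The minors of order two express a monotone likelihood ratio. The full condition holds for one-parameter exponential families and for additive normal, logistic, Laplace or exponential noise. It survives increasing transformations, composition of channels and binning into intervals (Karlin, 1968). Continuous proxies are therefore covered after binning. The three kernels may be unrelated.

Assumptions 1 and 2 hold throughout. The next is used only where stated.

**Assumption 3 (Monotone Means).** Both $\mu_0$ and $\mu_1$ are nondecreasing.

This does not require $\tau$ to be monotone or of one sign.

### 3.2 Observable Matrices

Let $M_t(z,x)=\Pr(Z=z,X=x\mid T=t)$ and $N_t(z,x)=\mathbb E[Y1\{Z=z,X=x\}\mid T=t]$. Assumption 1 gives

$$M_t=\int a_tb^\top dP_t,\qquad N_t=\int\mu_t\,a_tb^\top dP_t .$$

We write $\|\cdot\|$ for the $\ell_1$ norm and its induced matrix norm, and $\mathrm V(f)$ for total variation. Outside Section 7, both tables are invertible. Define

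$$Q_t=M_t^{-1}N_t,\qquad \sigma=\min_t\|M_t^{-1}\|^{-1},\qquad \varepsilon=\sigma/d,\qquad m=\lfloor2\log_2(d^3/\sigma)\rfloor .$$

Some column of $M_t$ has mass at most $1/d$, so $\sigma\le1/d$ and $m\le8\log_2(1/\sigma)$.

For $h\in\mathbb R^d$, let $g_h(u)=h^\top b(u)=\mathbb E[h_X\mid U=u]$. Then

$$\sigma\|h\|\le\|M_th\|\le\int|g_h|\,dP_t. \tag{1}$$

## 4 The Geometry of Ordered Proxies

### 4.1 Resolved Rank and Latent Strata

**Definition 1.** For $E\subset\mathcal U$, the *resolved rank* $r(E)$ is the least codimension of a subspace $H\subset\mathbb R^d$ such that $|g_h(u)|\le\varepsilon\|h\|$ for all $h\in H$ and $u\in E$.

This function is monotone and subadditive, and $r(\mathcal U)=d$ by (1). A *cut* is a partition $\mathcal U=L\cup R$ with every point of $L$ below every point of $R$.

**Theorem 1 (Almost Additive Rank).** Every cut satisfies $d\le r(L)+r(R)\le d+m$.

Without order the sum can be $2d$. The two arms could then resolve entirely different parts of the latent space.

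**Proposition 2 (Strata and Overlap).** For $0\le j\le d$ there is a largest initial segment $L_j$ of $\mathcal U$ with $r(L_j)\le j$, and $r(L_j)=j$. The strata $\Omega_j=L_j\setminus L_{j-1}$ are nonempty and partition $\mathcal U$. Any $m+1$ consecutive strata together have probability at least $\sigma/2$ in each arm.

Write $J(u)=j$ for $u\in\Omega_j$. Thus $J(u)$ is the resolved rank of $\mathcal U\cap(-\infty,u]$.

### 4.2 A Certificate of Completeness

Let $\omega(f)=\sup\{|f(u)-f(u')|:|J(u)-J(u')|\le m+1\}$.

**Theorem 3 (Approximate Completeness).** For every $f$ of bounded variation there is $h\in\mathbb R^d$ with

$$\sup_u\big|f(u)-\mathbb E[h_X\mid U=u]\big|\le\frac{\omega(f)}2+\frac{\mathrm V(f)}{d-1}.$$

Approximate bridge functions therefore follow from the observed margin. The results of this section use Assumption 2 only for $X$.

## 5 Spectral Identification of the Effect Profile

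### 5.1 The Armwise Operators

**Theorem 4 (Real Spectrum).** Under Assumption 3, each $Q_t$ is diagonalizable with spectrum in $[0,1]$. For every function $F$ on that spectrum, $\|F(Q_t)M_t^{-1}\|\le\max|F|/\sigma$.

In particular, real armwise spectra are no evidence that the confounder is discrete.

### 5.2 Counterfactual Pairing by Order

Sort the eigenvalues as $\lambda_{t,1}\le\dots\le\lambda_{t,d}$. Set $\lambda_{t,j}=0$ for $j\le0$ and $\lambda_{t,j}=1$ for $j>d$.

**Theorem 5 (Spectral Enclosure).** Under Assumption 3, for both arms, every $j$ and every $u\in\Omega_j$,

$$\lambda_{t,j-m}-\frac1d\ \le\ \mu_t(u)\ \le\ \lambda_{t,j+1}+\frac1d. \tag{2}$$

Consequently,

$$\frac1d\sum_{j=1}^d\sup_{u\in\Omega_j}\big|\tau(u)-(\lambda_{1,j}-\lambda_{0,j})\big|\le\frac{2(m+2)}d. \tag{3}$$

If $U$ has exactly $d$ values, the differences $\lambda_{1,j}-\lambda_{0,j}$ are the eigenvalues of $Q_1-Q_0$. In general the two operators need not commute, and the common index in (2) replaces their shared eigenbasis.

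Subtracting the bounds in (2) gives an observable interval for the effects in each stratum. If $m+1$ consecutive intervals lie below zero, treatment lowers the mean outcome in a subpopulation of positive probability. If the intervals have no common point, the effect is heterogeneous.

### 5.3 Outcomes That Are Not Monotone

Let $Q_t^{[j]}$ be the quotient formed from the leading $j\times j$ blocks of $M_t$ and $N_t$. These blocks of $M_t$ are invertible by Lemma B.4.

**Theorem 6 (Trace Formula).** Put $V=\mathrm V(\mu_0)+\mathrm V(\mu_1)$. For every $j$ and every choice of $u_i\in\Omega_i$,

$$\Big|\operatorname{tr}\big(Q_1^{[j]}-Q_0^{[j]}\big)-\sum_{i\le j}\tau(u_i)\Big|\le7(m+1)V.$$

To recover the profile, divide $[d]$ into blocks of length $\ell$, with a shorter last block if needed. Estimate each $\tau(u_i)$ by the slope of the trace across its block. The average absolute error is at most $V\{14(m+1)\lceil d/\ell\rceil+\ell\}/d$. For $m\le d$ and $\ell=\lceil\sqrt{md}\rceil$, this is $O(V\sqrt{m/d})$.

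## 6 Population Weights and Optimality

The preceding averages weight the strata equally. For averages under $P$, let $p_X$ be the probability vector of $X$ and define

$$\Delta Q=Q_1-Q_0,\qquad q_{t,i}^\top=p_X^\top(\Delta Q)^iM_t^{-1},\qquad \omega_\star=\sum_t\Big(\frac{\omega(\mu_t)}2+\frac{\mathrm V(\mu_t)}{d-1}\Big).$$

**Theorem 7 (The Mixture of Treatment Effects).**

(a) For every $\ell\ge1$,

$$\big|\mathbb E[\tau(U)^\ell]-p_X^\top(\Delta Q)^\ell\mathbf 1\big|\le3\ell\,\omega_\star\Big(1+\sum_t\sum_{i=0}^{\ell-1}\mathbb E\big[|q_{t,i}(Z)|\mid T=t\big]\Big).$$

(b) Suppose Assumption 3 holds, the proxies are replicates ($a_0=a_1=b$), and $\Pr(T=t\mid U)\ge\eta>0$ for both $t$. Clip the function $y\mapsto p_X^\top1_{[0,y]}(Q_t)\mathbf 1$ to $[0,1]$ and rearrange it increasingly into a distribution function $G_t$ on $[0,1]$. For $\xi$ uniform on $[0,1]$, the law of $G_1^{-1}(\xi)-G_0^{-1}(\xi)$ is within Wasserstein-1 distance $C\eta^{-1/2}\omega_\star^{2/5}$ of the law of $\tau(U)$, where $C$ is universal.

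For $\ell=1$, part (a) bounds the bias of the proximal formula of Miao et al. (2018). Under Assumption 3 this bound can be computed from the observed law, since $\mathrm V(\mu_t)\le1$ and (2) gives

$$\omega(\mu_t)\le\max_j(\lambda_{t,j+m+2}-\lambda_{t,j-m})+2/d.$$

At the two ends this uses the prior limits $0$ and $1$, so it can be conservative.

**Theorem 8 (The Logarithm Is Necessary).** For integers $1\le p\le d$, there are two models satisfying Assumptions 1–3 with the same observed law and with $\sigma\ge3^{-p}/d$. Each has a constant treatment effect, and the two effects differ by at least $p/(3d)$.

Hence, for $d\ge3$ and $s\le d^{-2}$, the best worst-case error over models with $\sigma\ge s$ has order $\min\{1,\log(1/s)/d\}$. Because the effects are constant, the lower bound applies to every weighting of the latent space.

## 7 Finite-Sample Estimation and Guarantees

Take an i.i.d. sample with at least $n$ units in each arm, and condition on the treatments. Hats denote empirical versions. Let $\widehat\lambda_{t,j}$ be the sorted real parts of the eigenvalues of $\widehat Q_t$, and put $\widehat\sigma=0$ if a table is singular. For $\alpha\in(0,1)$, define

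$$\gamma=\frac{\sqrt d+\sqrt{2\log(4d/\alpha)}}{\sqrt n}.$$

**Theorem 9 (Confidence Bands).** With probability at least $1-\alpha$, either $\widehat\sigma<4\gamma$ or all of the following hold.

1. The population tables are invertible, with $\sigma\ge3\widehat\sigma/4$.
2. For all $t,j$, $\;|\operatorname{tr}\widehat Q_t^{[j]}-\operatorname{tr}Q_t^{[j]}|\le6d\gamma/\widehat\sigma^2$.
3. Under Assumption 3, for all $t,j$, $\;|\widehat\lambda_{t,j}-\lambda_{t,j}|\le8d\gamma/\widehat\sigma$.

Appendix A turns this into a simultaneous band. Suppose continuous proxies can be binned so that $\sigma\ge cd^{-\beta}$. Taking $d\asymp n^{1/(2\beta+5)}$ in (3) then gives error $O(n^{-1/(2\beta+5)}\log n)$. We do not claim that this sampling exponent is optimal.

## 8 An Example with Persistent Noise

Let $U$ have a density bounded below on $[0,1]$ in each arm. Form each proxy by adding an independent standard exponential error and binning at $1/d,\dots,(d-1)/d$. The noise is on the scale of the whole range of $U$.

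Viewing $h$ as a step function, we have $g_h-g_h'=h$. On each bin $g_h\in\operatorname{span}(1,e^u)$, so $\int_0^1h^2\le Cd^2\int_0^1g_h^2$. Therefore $h^\top M_th\ge cd^{-3}\|h\|_2^2$, which gives $\sigma\ge cd^{-7/2}$. The error in (3) is $O(\log d/d)$, although the procedure never uses the form of the noise. The means may jump, in which case even the unbinned proxy admits no bounded outcome bridge.

The strata are also explicit. The restriction of $g_h$ to $[0,u]$ depends on at most $\lceil du\rceil+1$ linear functionals of $h$, and its restriction to $(u,1]$ on at most $d-\lfloor du\rfloor$. Hence $|J(u)-du|\le2$. The strata essentially coincide with the bins of a noiseless measurement.

## 9 Discussion and Future Directions

For ordered proxies, the spectral method stratifies a confounder that it never observes, and the observed table bounds the error of doing so.

There are three main limits. The confounder must be one-dimensional. The bounds vanish only when $\log(1/\sigma)=o(d)$, which excludes fixed Gaussian noise on a bounded trait, and our constants call for many levels. Finally, population weights require the observable factors in Theorem 7(a) or the replicates in Theorem 7(b). It remains open whether these requirements can be removed, and whether uniform overlap improves the logarithm in Theorem 8.

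## Appendix A: Algorithm

Under Assumption 3:

1. Compute $\widehat M_t$, $\widehat N_t$, $\widehat\sigma$ and $\gamma$. If $\widehat\sigma<4\gamma$, return $[-1,1]$ for every effect.
2. Sort the real parts of the eigenvalues of $\widehat M_t^{-1}\widehat N_t$, padding with $0$ and $1$ as before.
3. Put $\widehat m=\lfloor2\log_2(2d^3/\widehat\sigma)\rfloor$ and $\delta=1/d+8d\gamma/\widehat\sigma$.
4. For stratum $j$, return the estimate $\widehat\lambda_{1,j}-\widehat\lambda_{0,j}$ and the interval
$$\big[\widehat\lambda_{1,j-\widehat m}-\widehat\lambda_{0,j+1}-2\delta,\ \ \widehat\lambda_{1,j+1}-\widehat\lambda_{0,j-\widehat m}+2\delta\big].$$

By Theorems 5 and 9, these intervals cover $\tau(u)$ for all $u$ simultaneously with probability at least $1-\alpha$.

## Appendix B: Proofs and Auxiliary Lemmas

We use four classical facts (Pinkus, 2010). The second and fourth are due to Whitney (1952).

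- **(T1)** Products and block-diagonal sums of TN matrices are TN. An invertible TN matrix has positive principal minors.
- **(T2)** Every TN matrix is a limit of matrices with all minors positive.
- **(T3)** Multiplication by a TN matrix does not increase the number of sign changes of a real vector, zeros being ignored.
- **(T4)** If a TN matrix has a first column of ones, its matrix of consecutive row differences is TN.

Write $B[S,I]=[b(u)_x]_{u\in S,x\in I}$, with indices in increasing order, and $[S,I]$ for its determinant. Row sums are at most one, so $0\le[S,I]\le1$. Define $r_I$ like $r$, with $h$ restricted to $\mathbb R^I$.

The tail probabilities $\bar b(u)_x=\sum_{y\ge x}b(u)_y$ form a TN kernel by (T1), with first column one. By (T4), their increments along any increasing sequence form a TN matrix.

### Auxiliary Lemmas

**Lemma B.1 (Decay on one side).** Let $G$ be TN with $p\ge2$ columns and entries in $[0,1]$. Split its rows into an initial block $S$ and a final block $S'$, with $|S'|\ge p-1$. There is $h$ with $\|h\|=1$ such that $|Gh|\le2^{-p/2}$ on all of $S$ or on all of $S'$.

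*Proof.* By (T2), rescaling and compactness of the unit sphere, assume that all minors are positive.

For $s\ge0$ and $1\le x\le p-s$, let $g_{x,s}$ be the combination of columns $x,\dots,x+s$ that vanishes on the first $s$ rows of $S'$. Normalize it so that its coefficients have norm one and the last is positive. This determines it uniquely. Its value at row $u$ is a positive multiple of the determinant formed from those $s$ rows followed by row $u$. Hence:

- $g_{x,s}$ is positive on the remaining rows of $S'$;
- $(-1)^sg_{x,s}$ is positive on $S$;
- the coefficient of column $y$ has sign $(-1)^{x+s-y}$.

When $x+s<p$, choose $\alpha_{x,s},\beta_{x,s}>0$ with sum one so that $\alpha_{x,s}g_{x+1,s}-\beta_{x,s}g_{x,s}$ vanishes on row $s+1$ of $S'$. The coefficients of the two terms add without cancellation, so this combination is $g_{x,s+1}$. The sign rules now give

$$|g_{x,s+1}|\le\beta_{x,s}|g_{x,s}|\ \text{ on }S,\qquad |g_{x,s+1}|\le\alpha_{x,s}|g_{x+1,s}|\ \text{ on }S'.$$

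Iterate down to $s=0$, where $|g_{x,0}|\le1$. Each $\beta_{x,s}$ occurs once in the bound for the first product below, and each $\alpha_{x,s}$ once in the bound for the second:

$$\prod_{x=1}^{p-1}\max_S|g_{x,p-x}|\cdot\prod_{s=1}^{p-1}\max_{S'}|g_{1,s}|\le\prod_{x+s<p}\alpha_{x,s}\beta_{x,s}\le4^{-\binom p2}.$$

One of the $2(p-1)$ factors on the left is therefore at most $2^{-p/2}$. ∎

Fix $\kappa$ with $d^2/\varepsilon<\kappa<2^{(m+1)/2}$. Call $I\subset[d]$ *visible from* $E$ if some finite $S\subset E$ satisfies $\|h\|\le\kappa\max_S|g_h|$ for all $h\in\mathbb R^I$. Necessarily $|S|\ge|I|$, and subsets of visible sets are visible.

**Lemma B.2 (Visible columns).** (a) Every $I_0\subset[d]$ contains a set visible from $E$ with at least $r_{I_0}(E)$ elements. (b) A set visible from both sides of a cut has at most $m$ elements.

*Proof.* (a) Choose $\theta>1$ with $\theta^2d^2/\varepsilon\le\kappa$. Among $S\subset E$ and $I\subset I_0$ of equal size, maximize $(\theta/\varepsilon)^{|I|}[S,I]$ to within a factor $\theta$. The empty determinant is one, so $G=B[S,I]$ is invertible.

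Comparison with minors one size larger gives

$$\big|b(u)_x-B[u,I]\,G^{-1}B[S,x]\big|\le\varepsilon\qquad(u\in E,\ x\in I_0).$$

Thus any $h\in\mathbb R^{I_0}$ with $g_h=0$ on $S$ has $|g_h|\le\varepsilon\|h\|$ on $E$. This shows $r_{I_0}(E)\le|I|$. Comparison with minors one size smaller bounds every entry of $G^{-1}$ by $\theta^2/\varepsilon$. Hence $I$ is visible.

(b) If the set has $p\ge2$ elements, Lemma B.1 gives $1\le\kappa2^{-p/2}$. So $p<m+1$. ∎

**Lemma B.3 (Signs of the resolvent).** Let $a,b$ be bounded measurable TN kernels with $k$ levels, let $\nu$ be a finite measure, and let $f:\mathcal U\to[y_-,y_+]$ be nondecreasing. Suppose $M=\int ab^\top d\nu$ is invertible. Put $N=\int fab^\top d\nu$ and $Q=M^{-1}N$. Then $Q$ is diagonalizable, its spectrum lies in $[y_-,y_+]$, and

$$\|F(Q)M^{-1}\|\le\|M^{-1}\|\max_{\operatorname{spec}Q}|F|. \tag{4}$$

*Proof.* The integral of a bounded vector function is a nonnegative combination of finitely many of its values. So we may write $M=AB$ and $N=A\operatorname{diag}(f)B$, with $A,B$ finite TN matrices.

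For a complex vector $\zeta$, let $W(\zeta)$ be the sum of the angles, each in $[0,\pi]$, between consecutive nonzero entries. It equals the integral over $\theta\in[0,\pi]$ of the number of sign changes of $\operatorname{Re}(e^{-i\theta}\zeta)$. By (T3), TN matrices do not increase $W$. If $\phi$ has no zero entry, the triangle inequality gives $W(\phi\zeta)\le W(\phi)+W(\zeta)$ for the entrywise product.

Let $\operatorname{Im}\lambda>0$, with $\lambda$ not an eigenvalue, and put $\phi_\pm=y_\pm-\lambda$. Since $f$ is monotone, $\phi=(\phi_-,f-\lambda,\phi_+)$ has $W(\phi)=\vartheta<\pi$, where $\vartheta$ is the angle between $\phi_-$ and $\phi_+$. Take a real vector $v$ with $(-1)^zv_z>0$ for all $z$, and set

$$h=(N-\lambda M)^{-1}v,\qquad \zeta=\big(1/\phi_-,\ h,\ (-1)^{k+1}/\phi_+\big),$$

indexed by $0,\dots,k+1$.

Apply $\operatorname{diag}(1,B,1)$ to $\zeta$, multiply entrywise by $\phi$, and apply $\operatorname{diag}(1,A,1)$. The result is $(1,v,(-1)^{k+1})$, which alternates strictly. Hence

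$$W(\zeta)\ge(k+1)\pi-\vartheta .$$

It follows that $\zeta$ has no zero entry and that the sequence $(-1)^x\zeta_x$ has $W\le\vartheta$. That sequence runs from $1/\phi_-$ to $1/\phi_+$, which are $\vartheta$ apart. All its entries therefore lie in the convex cone these two numbers generate.

Let $v\to(-1)^ze_z$. We find that

$$\Psi_{xz}(\lambda)=(-1)^{x+z}\big[(N-\lambda M)^{-1}\big]_{xz}$$

lies in the same closed cone. Thus $\Psi_{xz}$ is a real rational function that vanishes at infinity and has nonnegative imaginary part in the upper half-plane. Inspecting its argument near each pole gives $\Psi_{xz}(\lambda)=\sum_\xi c_\xi/(\xi-\lambda)$, with $\xi$ real and $c_\xi\ge0$. No pole lies outside $[y_-,y_+]$: as $\lambda$ descends vertically to such a pole, the argument of $\Psi_{xz}$ tends to $\pi/2$ while the cone collapses onto the real axis.

So the resolvent of $Q$ has only simple poles, all in $[y_-,y_+]$. For each spectral projection $\Pi_\xi$, the $(x,z)$ entry of $\Pi_\xi M^{-1}$ is zero or has sign $(-1)^{x+z}$. These matrices sum to $M^{-1}$ without cancellation, which proves (4). ∎

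For $j\le d$, let $M$ be the leading $j\times j$ block of $M_t$. Write $Q(f)=M^{-1}\int fa_tb^\top dP_t$, with both kernels restricted to $[j]$.

**Lemma B.4 (Counting eigenvalues).** We have $\|M^{-1}\|\le1/\sigma$. If $f:\mathcal U\to[0,1]$ is nondecreasing and $y\in[0,1]$, then at most $r_{[j]}(\{f>y\})$ eigenvalues of $Q(f)$ exceed $y+1/d$. At most $r_{[j]}(\{f<y\})$ lie below $y-1/d$.

*Proof.* The matrix $M_t$ is TN, so its leading blocks are invertible by (T1). If $C$ is the inverse of the block of order $k$, the inverse of the block of order $k-1$ has entries $C_{xz}-C_{xk}C_{kz}/C_{kk}$. By Cramer's rule, both terms and their difference have weak sign $(-1)^{x+z}$. Absolute values therefore do not increase, which proves the first claim.

Fix $\lambda>y+1/d$ and suppose that $k$ eigenvalues of $Q(f)$ exceed $\lambda$. For $s\in[0,1]$, the function $f_s=\min(f,y)+s(f-y)_+$ is nondecreasing. By Lemma B.3, $Q(f_s)$ is diagonalizable with real spectrum, and the spectrum of $Q(f_0)$ is at most $y$. Define

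$$\widetilde M=\int(\lambda-f_0)\,a_tb^\top dP_t,\qquad K=\int(f-y)_+\,a_tb^\top dP_t,\qquad G=\widetilde M^{-1}K.$$

Since $\widetilde M^{-1}=(\lambda-Q(f_0))^{-1}M^{-1}$, inequality (4) gives $\|\widetilde M^{-1}\|<1/\varepsilon$. Lemma B.3 also applies to $G$, with measure $(\lambda-f_0)P_t$ and function $(f-y)_+/(\lambda-y)$.

Each of the top $k$ ordered eigenvalues of $Q(f_s)$ equals $\lambda$ at some $s\in(0,1)$. Moreover, $Q(f_s)h=\lambda h$ is equivalent to $Gh=h/s$. By diagonalizability, coincident crossings supply independent eigenvectors. Hence the eigenvectors of $G$ with eigenvalue above one span a space of dimension at least $k$.

If $k>r_{[j]}(\{f>y\})$, this space contains a unit vector $h$ with $|g_h|\le\varepsilon$ on $\{f>y\}$. Then $\|Kh\|\le\varepsilon$. Let $F(\xi)=1/\xi$ for $\xi>1$ and $F(\xi)=0$ otherwise. By (4),

$$1=\|h\|=\|F(G)\widetilde M^{-1}Kh\|<1,$$

a contradiction. Now let $\lambda$ decrease to $y+1/d$. For the last claim, reverse the orders of $\mathcal U$ and $[j]$ and replace $f$ by $1-f$. ∎

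### Proof of Theorem 1 and Proposition 2

The lower bound in Theorem 1 is subadditivity. By Lemma B.2(a), there are sets of sizes at least $r(L)$ and $r(R)$ visible from $L$ and from $R$. Their intersection has at least $r(L)+r(R)-d$ elements. By Lemma B.2(b) it has at most $m$.

Let $L_j$ be the union of all initial segments of resolved rank at most $j$. For each such segment, the admissible subspaces of codimension $j$ form a nonempty closed subset of a compact Grassmannian. These subsets are nested, so they have a common point. Thus $r(L_j)\le j$.

Suppose $r(L_j)<j$. Then $R=\mathcal U\setminus L_j$ is nonempty. The tail probabilities are monotone, so $b(u)$ tends to a limit $b_*$ as $u$ decreases through $R$. On some nonempty initial piece of $R$, we have $\|b(u)-b_*\|_\infty\le\varepsilon$. The hyperplane $h^\top b_*=0$ shows that this piece has resolved rank at most one. Adding it to $L_j$ contradicts maximality. Hence $r(L_j)=j$. Also $L_d=\mathcal U$, and $L_0=\varnothing$ because $\varepsilon<1/d$.

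Let $E=\Omega_{j+1}\cup\dots\cup\Omega_{j+m+1}$. Theorem 1 gives $r(L_j)+r(\mathcal U\setminus L_{j+m+1})\le d-1$. So there is $h$ with

$$\|h\|=1,\qquad|g_h|\le\varepsilon\ \text{ outside }E. \tag{5}$$

By (1), $\sigma\le\varepsilon+P_t(E)$, which proves the overlap claim. Inequality (1) also supplies a point $u_*\in E$ with $|g_h(u_*)|\ge\sigma$. ∎

### Proof of Theorem 3

By compactness, it suffices to obtain the bound on every finite $F\subset\mathcal U$ whose vectors $b(u)$ span $\mathbb R^d$. Call a pair $u<u'$ in $F$ *long* if $J(u')-J(u)\ge m+2$. For each long pair, fix a function as in (5), with $E$ strictly between $u$ and $u'$, and fix its point $u_*$.

On $F$ and these finitely many points, use (T2) and row normalization to perturb $b$ to a stochastic matrix with positive minors. The inequalities for the fixed functions change by amounts that tend to zero, which we suppress. Best approximating coefficients remain bounded because $F$ spans, so the conclusion passes to the limit.

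By linear programming duality, the best error on $F$ is the maximum of $\sum_u\nu_uf(u)$ subject to $\|\nu\|\le1$ and $\sum_u\nu_ub(u)=0$. If the maximum is positive, it is attained at an extreme point. Such a point has norm one and is supported on $d+1$ points $u_0<\dots<u_d$.

For $1\le i\le d$, put $s_i=\sum_{l\ge i}\nu_{u_l}$. Let $w_i\in\mathbb R^{d-1}$ be $\bar b(u_i)-\bar b(u_{i-1})$ without its zero first coordinate. Since $\sum_u\nu_u=0$, summation by parts gives

$$\sum_u\nu_uf(u)=\sum_is_i\{f(u_i)-f(u_{i-1})\},\qquad\sum_is_iw_i=0. \tag{6}$$

The matrix with rows $w_i$ is TN and has rank $d-1$. Hence $s_i=c(-1)^iD_i$, where $D_i\ge0$ is its minor omitting row $i$. The $s_i$ alternate in sign, so $\sum_i|s_i|=\|\nu\|/2=1/2$. Pairs that are not long therefore contribute at most $\omega(f)/2$ to (6).

Suppose $(u_{k-1},u_k)$ is long, with function $g$ and point $u_*$. Inserting $u_*$ splits $w_k$ into $w'+w''$, and the enlarged matrix is still TN. Replacing $w_k$ by $w'$ thus gives minors $0\le D_i'\le D_i$, with $D_k'=D_k$. They satisfy

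$$(-1)^kD_kw'+\sum_{i\ne k}(-1)^iD_i'w_i=0.$$

Increments of $g$ are a fixed linear functional of increments of $\bar b$. Since $|g(u_i)|\le\varepsilon$ for every $i$,

$$|s_k|(\sigma-\varepsilon)\le|s_k|\,|g(u_*)-g(u_{k-1})|\le2\varepsilon\sum_{i\ne k}|s_i|\le\varepsilon.$$

So $|s_k|\le1/(d-1)$, and long pairs contribute at most $\mathrm V(f)/(d-1)$. ∎

### Proof of Theorems 4 and 5

Theorem 4 is Lemma B.3.

Let $u\in\Omega_j$ and $y=\mu_t(u)$. The set $\{\mu_t<y\}$ lies below $u$, so its resolved rank is at most $j$. The set $\{\mu_t>y\}$ lies above $u$, so by Theorem 1 its resolved rank is at most $d+m-j$. Lemma B.4 gives $\lambda_{t,j+1}\ge y-1/d$ and $\lambda_{t,j-m}\le y+1/d$. This is (2).

It follows that $|\mu_t(u)-\lambda_{t,j}|\le\lambda_{t,j+1}-\lambda_{t,j-m}+1/d$. Sum over $j$. Each eigenvalue spacing is counted at most $m+1$ times, and the spacings sum to one. The total is at most $m+2$ in each arm, which proves (3). ∎

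### Proof of Theorem 6

*Step 1: an inequality between minors.* If $S<S'$ and $I<I'$ all have the same size, then

$$[S,I']\,[S',I]\le[S,I]\,[S',I']. \tag{7}$$

By (T2), assume that all minors are positive. Suppose first that the row sets differ only by exchanging $u$ for a larger $u'$, and the column sets only by exchanging $x$ for a larger $x'$. Sylvester's identity expresses the difference of the two sides as $[S\cap S',I\cap I']\,[S\cup S',I\cup I']\ge0$. In general, pass from $S$ to $S'$ and from $I$ to $I'$ by single exchanges, and multiply the inequalities over all pairs of exchanges.

*Step 2: low levels resolve few high strata.* We show that

$$r_{[j]}(\mathcal U\setminus L_j)\le7m+5. \tag{8}$$

Write $L=L_j$, $R=\mathcal U\setminus L_j$ and $p=r_{[j]}(R)-m$. We may assume $p>m$. By Lemma B.2(a), a subset of $[j]$ of size $p+m$ is visible from $R$, and a subset of $[d]$ of size $j$ is visible from $L$. They share at most $m$ elements, so the second has at least $p$ elements outside $[j]$. We obtain sets $I<I'$ of size $p$, with $I$ visible from $R$ and $I'$ visible from $L$.

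Let $D_E(I)=\sup_{S\subset E}[S,I]$. A set visible from $E$ has $D_E(I)\ge\kappa^{-|I|}$. Indeed, in Gaussian elimination each residual column is some $g_h$ with $\|h\|\ge1$, so it has a pivot of size at least $1/\kappa$. By (7),

$$D_L(I)\ge D_L(I')D_R(I)\ge\kappa^{-2p}>2^{-p(m+1)}.$$

For an upper bound, take $H\subset I$ and $S\subset L$ of equal size $i>m$. Since $H$ is visible from $R$, Lemma B.1 gives a unit vector $h\in\mathbb R^H$ with $|g_h|\le2^{-i/2}$ on $S$. Some coefficient has $|h_x|\ge1/i$. Replace column $x$ by $g_h$ and expand along it. Using $i^2\le\kappa$,

$$[S,H]\le i^22^{-i/2}D_L(H\setminus\{x\})\le2^{-(i-m-1)/2}D_L(H\setminus\{x\}).$$

Induction gives $D_L(I)\le2^{-(p-m-1)^2/4}$. Comparing the two bounds yields $(p-m-1)^2<4p(m+1)$. Hence $p<6(m+1)$, which proves (8).

*Step 3: traces.* Fix $t$ and $j$. The formula $\rho(E)=\operatorname{tr}Q(1_E)$ defines a signed measure of mass $j$, with $\int\mu_t\,d\rho=\operatorname{tr}Q_t^{[j]}$. For a cut $(L,R)$, apply Lemmas B.3 and B.4 to $f=1_R$ to get

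$$0\le\rho(L)\le r_{[j]}(L)+1,\qquad0\le\rho(R)\le r_{[j]}(R)+1.$$

Suppose $L\ne\varnothing$, and put $i=r(L)$ and $k=\min(j,i-1)$. Then $\rho(L)\le\min(j,i+1)\le k+2$. Also $R\subset\mathcal U\setminus L_k$, so (8) gives $r_{[j]}(R)\le7m+5+j-k$. Hence $\rho(L)\ge k-7m-6$.

The number of the points $u_1,\dots,u_j$ that lie in $L$ is $k$ or $k+1$. Thus $\rho-\sum_{l\le j}\delta_{u_l}$ has total mass zero and assigns at most $7(m+1)$ in absolute value to every initial segment. Write $\mu_t$ as a difference of monotone functions whose variations sum to $\mathrm V(\mu_t)$, and integrate over their level sets. The error in arm $t$ is at most $7(m+1)\mathrm V(\mu_t)$. ∎

### Proof of Theorem 7

(a) Any increment of $\mu_t\tau^i$ is bounded by $i+1$ times the sum of the absolute increments of $\mu_0$ and $\mu_1$. Theorem 3 therefore gives $h_{t,i}$ with $|g_{h_{t,i}}-\mu_t\tau^i|\le(i+1)\omega_\star$. Put $k_0=\mathbf 1$ and $k_{i+1}=h_{1,i}-h_{0,i}$, so that $|g_{k_i}-\tau^i|\le2i\omega_\star$. Then

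$$Q_tk_i-h_{t,i}=M_t^{-1}\int a_t\,(\mu_tg_{k_i}-g_{h_{t,i}})\,dP_t.$$

For $i<\ell$, the bracket is at most $3\ell\omega_\star$ in absolute value. Substitute this into

$$p_X^\top\big\{(\Delta Q)^\ell\mathbf 1-k_\ell\big\}=\sum_{i<\ell}p_X^\top(\Delta Q)^{\ell-1-i}(\Delta Q\,k_i-k_{i+1}),$$

and use $|p_X^\top k_\ell-\mathbb E[\tau(U)^\ell]|\le2\ell\omega_\star$.

(b) Work in $L^2$ of the measure $\Pr(T=t\mid U=u)P(du)$. Let $\Pi$ be the orthogonal projection onto $\{g_h\}$. Because $a_t=b$, the matrix $Q_t$ represents the self-adjoint operator $\mathsf Q=\Pi\mu_t\Pi$ on that subspace.

Theorem 3, applied to real and imaginary parts, gives $\|(1-\Pi)e^{is\mu_t}\|_2\le2|s|\omega_\star$. The function $v(s)=\Pi e^{is\mu_t}$ satisfies

$$v(0)=1,\qquad v'=i\mathsf Qv+i\Pi\mu_t(1-\Pi)e^{is\mu_t}.$$

Variation of constants gives $\|e^{is\mathsf Q}1-e^{is\mu_t}\|_2\le3s^2\omega_\star$ for every integer $s$.

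Extend a 1-Lipschitz function $f$ on $[0,1]$ to a $2\pi$-periodic 1-Lipschitz function. Convolution with the Jackson kernel gives a polynomial $\sum_{|s|\le S}c_se^{isy}$ within $C/S$ of $f$, with $\sum s^2|c_s|^2\le1$. By Cauchy–Schwarz,

$$\big|p_X^\top f(Q_t)\mathbf 1-\mathbb Ef(\mu_t(U))\big|\le\eta^{-1/2}\|f(\mathsf Q)1-f(\mu_t)\|_2\le C\eta^{-1/2}\big(S^{-1}+\omega_\star S^{3/2}\big).$$

Optimizing over $S$ gives $C\eta^{-1/2}\omega_\star^{2/5}$. The supremum over $f$ is the $L^1$ distance between the two cumulative functions. Clipping and increasing rearrangement do not increase $L^1$ distance to a distribution function (Chernozhukov et al., 2009). That distance equals the $L^1$ distance between quantile functions. Finally, $\mu_0(U)$ and $\mu_1(U)$ are comonotone, so subtracting their quantile functions produces the law of $\tau(U)$. ∎

### Proof of Theorem 8

First construct a block with $q\le p$ levels, labelled $0,\dots,q-1$, and $2q$ ordered latent values. For $i=0,\dots,q-1$:

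- the $i$-th of the first $q$ values is a control, with $X\sim\operatorname{Bin}(i,\tfrac12)$;
- the $i$-th of the last $q$ values is treated, with $X\sim i+\operatorname{Bin}(q-1-i,\tfrac12)$.

These are the exit laws on the line $x+y=q-1$ of a fair up-right lattice walk. Its starting points run down the vertical axis and then along the horizontal axis. Sources and exits lie in matching order on the boundary of a planar network, so every minor is a total weight of disjoint path families (Lindström, 1973). The kernel is therefore TN.

The control half has inverse entries $\binom xi2^i(-1)^{x-i}$, whose absolute values sum to less than $3^q$. The treated half is its reflection.

Place $K=\lceil d/p\rceil$ such blocks along the diagonal, with $d$ levels in all. Let $U$ be uniform on the $2d$ latent values. In each arm, let $Z$ number that arm's $d$ values in increasing order, and extend this rule monotonically to $\mathcal U$. Then Assumption 2 holds and $\|M_t^{-1}\|\le d\,3^p$.

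Put $\delta=1/(K+1)\ge p/(3d)$, and take Bernoulli potential outcomes independent of the proxies given $U$. On block $k\in[K]$, define the two models as follows.

- In the first, $\mu_0=\mu_1=k\delta$.
- In the second, $\mu_0=k\delta$ on the control half, $\mu_0=(k+1)\delta$ on the treated half, and $\mu_1=\mu_0-\delta$.

Both satisfy Assumptions 1–3. In both, the observed outcome is Bernoulli$(k\delta)$ throughout block $k$, so the observed laws agree. The effects are $0$ and $-\delta$. ∎

### Proof of Theorem 9

Each column of $\widehat M_t$ or $\widehat N_t$ averages i.i.d. vectors with at most one nonzero entry, which lies in $[0,1]$. Its expected $\ell_1$ error is at most $\sqrt{d/n}$. The bounded differences inequality and a union bound over $4d$ columns show that all four matrix errors are at most $\gamma$ with probability at least $1-\alpha$.

Work on this event, with $\widehat\sigma\ge4\gamma$. Then $\sigma\ge\widehat\sigma-\gamma\ge3\widehat\sigma/4\ge3\gamma$, which proves the first claim.

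For any leading block, Lemma B.4 gives $\|Q\|\le1/\sigma$ and $\|\widehat M^{-1}\|\le3/(2\sigma)$. The identity

$$\widehat Q-Q=\widehat M^{-1}\{(\widehat N-N)-(\widehat M-M)Q\}$$

bounds the trace error by $3d\gamma/\sigma^2\le6d\gamma/\widehat\sigma^2$.

For the last claim, interpolate linearly between $(M_t,N_t)$ and $(\widehat M_t,\widehat N_t)$. The first matrix stays invertible. Let $\lambda$ be an eigenvalue along the path, at distance $D$ from $\operatorname{spec}Q_t$. Theorem 4 with $F(\xi)=1/(\xi-\lambda)$ gives

$$D\le(1+|\lambda|)\gamma/\sigma\le(2+D)\gamma/\sigma,$$

so $D\le3\gamma/\sigma$. By continuity, each component of the union of discs of this radius around $\operatorname{spec}Q_t$ keeps its number of eigenvalues. The components have disjoint real projections, each of length at most $6d\gamma/\sigma$. The sorted real parts therefore move by at most $8d\gamma/\widehat\sigma$. ∎
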